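# ON THE ABUNDANCE OF RANK FACETS OF THE BIPARTITE SUBGRAPH POLYTOPE

Claude

*Autonomous unpublished manuscript*

Call a graph facet-inducing if its rank inequality defines a facet of the bipartite subgraph polytope of every graph containing it. Barahona, Grötschel and Mahjoub proved that odd complete graphs and odd bicycle wheels have this property. We show, for an absolute constant $c$ and all large $n$, that every graph of order $n$ with no eigenvalue below $-\lambda$, where $\lambda\ge\sqrt n$, becomes facet-inducing after at most $\lambda n\log^c n$ edge changes. For $\sqrt n\le\lambda\le n/2$ this is best possible up to the polylogarithmic factor. We also show that $P_B(K_n)$ has at least $2^{\binom n2-n\log^c n}$ rank facets, out of $2^{\binom n2}$ candidates, and that every graph of large order $n$ is an induced subgraph of a facet-inducing graph of order at most $n\log^c n$.

## 1. Introduction and notation

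This paper is about the facets of the bipartite subgraph polytope that are defined by inequalities with coefficients 0 and 1, the so-called rank facets. Barahona, Grötschel and Mahjoub (1985) obtained such facets from odd complete graphs and odd bicycle wheels, and asked which other graphs induce them.

We prove that such graphs are plentiful. There is an absolute constant $c$ for which the following hold when $n$ is large.

- A graph of order $n$ with no eigenvalue below $-\lambda$, where $\lambda\ge\sqrt n$, can be made facet-inducing by adding and deleting at most $\lambda n\log^c n$ edges (Theorem 5.3). For $\sqrt n\le\lambda\le n/2$, some such graphs need $\Omega(\lambda n)$ changes (Proposition 6.1).
- The polytope $P_B(K_n)$ has at least $2^{\binom n2-n\log^c n}$ rank facets (Theorem 5.4). This determines the logarithm of their number asymptotically.
- Every graph of order $n$ is an induced subgraph of a connected facet-inducing graph of order at most $n\log^c n$ (Theorem 5.5).

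Earlier work is reviewed in §2. In §3 we give a sufficient condition for a graph to be facet-inducing. In §4 we develop methods for meeting this condition, and in §5 we derive the three theorems.

Graphs $G=[V,E]$ are finite and simple. The eigenvalues of a graph are those of its adjacency matrix. A *sign vector* has all entries $\pm1$. We write $\mathbf 1$ for the all-ones vector and $J$ for the all-ones matrix. The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm, and $|Y|_{\max}$ is the largest absolute value of an entry of a matrix $Y$. Recall that the norm of a symmetric matrix is at most its largest absolute row sum.

Logarithms have base 2, and $n$ is always assumed to exceed a suitable absolute constant. By $\tilde O(f)$ we mean a quantity of absolute value at most $f\log^c n$ for some absolute constant $c$.

We use the inequality of Hoeffding (1963): a sum of independent random variables, confined to intervals of lengths $l_i$, exceeds its mean by $t$ with probability at most $\exp(-2t^2/\sum l_i^2)$.

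## 2. Rank facets and maximum cuts

The polytope $P_B(G)\subseteq\mathbb R^E$ has as vertices the incidence vectors of the bipartite edge sets of $G$. It is full-dimensional. If $\operatorname{mc}(G)$ is the size of a maximum cut of $G$, then the *rank inequality*
$$\sum_{e\in E}x_e\le \operatorname{mc}(G)\tag{2.1}$$
is valid for $P_B(G')$ whenever $G'$ contains $G$. We call $G$ *facet-inducing* if (2.1) defines a facet of $P_B(G')$ for every such $G'$. Isolated nodes are allowed and do not affect this property.

Odd cycles are facet-inducing by Barahona (1980). So are odd complete graphs, odd bicycle wheels and certain subdivisions of these, by Barahona, Grötschel and Mahjoub (1985). Poljak and Turzík (1992) found further examples among circulant graphs. All subdivisions of circulants and bicycle wheels together account for only $2^{O(n\log n)}$ subgraphs of $K_n$, and we know of no earlier lower bound $2^{\Omega(n^2)}$ for the number of rank facets. Galli and Letchford (2010) computed all facets of $P_B(K_n)$ for $n\le7$.

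Many more facets are known for the cut polytope, cf. Deza and Laurent (1997). Those of Avis and Ito (2007) are indexed by a large family of graphs and, like ours, have tight cuts that single out one edge at a time. Their coefficients have both signs, so they are not rank inequalities.

Let $A$ be the adjacency matrix of $G$. A sign vector $z\in\mathbb R^V$ determines a cut with $|E|/2-z^TAz/4$ edges. We call $z$ *optimal* if it minimizes $z^TAz$. Reversing the sign of a node $v$ changes the size of the cut by $z_v(Az)_v$. We say that $v$ is *balanced* in $z$ if $(Az)_v=0$.

For $b\in\mathbb R^E$, let $B$ denote the symmetric matrix with entries $b_{uv}$ on the edges and zeros elsewhere. The usual indirect method of proving facets takes the following form.

**LEMMA 2.2.** *Suppose that $E\ne\emptyset$ and that every node is balanced in some optimal vector. Suppose also that every $b\in\mathbb R^E$ satisfying*
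$$(Bz)_v=0\quad\text{whenever $z$ is optimal and $v$ is balanced in $z$}\tag{2.3}$$
*is constant. Then $G$ is facet-inducing.*

PROOF. Let $G'=[V',E']$ contain $G$, and let $b^Tx=b_0$ hold on the nonempty face of $P_B(G')$ defined by (2.1).

Let $uv\in E'\setminus E$. The node $u$ is either outside $V$ or balanced in an optimal vector. Hence some optimal vector has an extension to $V'$ that separates $u$ from $v$. The corresponding maximum cut of $G$ remains bipartite when $uv$ is added, so $b_{uv}=0$.

Reversing a balanced node of an optimal vector gives another optimal vector. Therefore the restriction of $b$ to $E$ satisfies (2.3) and is constant. Thus the affine hull of the face is a hyperplane. ∎

## 3. A new class of rank facets

We shall prescribe the action of the adjacency matrix on a subspace $U$ of dimension $\tilde O(1)$. The main term forces optimal vectors to lie near $U$. A second term permits two nodes, which can be chosen almost arbitrarily, to change sides.

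The main term is in the spirit of the storage of patterns by Hopfield (1982). Graphs whose optimal vectors are exactly the sign vectors of a subspace are studied by Bhardwaj, Chen and Narayanan (2026).

We first describe a structure depending only on $n$, which we call the *frame*. Put
$$d=2\lceil\log n\rceil,\qquad r=d^8,\qquad m=16r+2,\qquad h=16\lceil d^2\sqrt n\,\rceil .$$

*Labels.* We use a standard small sample space, cf. Alon, Babai and Itai (1986). Let $t$ be least with $2^t>d^3$. Choose greedily $a_1,\dots,a_d\in\mathbb F_2^t$ such that any four are linearly independent. The vectors $\pm((-1)^{a_i^Tw})_{i\le d}$, $w\in\mathbb F_2^t$, form a subgroup $\mathcal C$ of $\{\pm1\}^d$ of order at most $4d^3$, and $-\mathbf 1\in\mathcal C$. A product of one to four distinct coordinates is a nontrivial character of $\mathcal C$, so it sums to zero on every coset.

Given $f_d\in\{\pm1\}^d$, let $f_l$, $l<d$, arise from $f_d$ by negating entry $l$. The vectors $\pm f_1,\dots,\pm f_d$ are the *hub labels*. For a hub label $f$, define *auxiliary labels* $f',f'',f'''$ by negating the entries in $\{1,2,3\}$, $\{4,5,6\}$ and $\{7,\dots,d\}$ respectively. Then
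$$f=f'+f''+f'''.\tag{3.1}$$
No auxiliary label is a hub label, because two hub labels differ in at most $2$ or at least $d-2$ places. We fix $f_d$ so that no hub or auxiliary label lies in $\mathcal C$. This excludes at most $8d|\mathcal C|<2^d$ choices.

*Blocks.* Let $s$ be the largest multiple of $|\mathcal C|$ with $ms\le n$. Then $s$ is even and $1/s=O(d^8/n)$. The node set $V$ consists of $m$ blocks $V_0,V_*,V_1,\dots,V_{16r}$ of size $s$, so $|V|=n-\tilde O(1)$.

The nodes of each block are labelled with the elements of the following cosets of $\mathcal C$:

- $h$ copies of each coset containing a hub or auxiliary label;
- one copy each of enough further cosets, different from $\mathcal C$, to reach size $s$.

There are enough cosets since $2^d\ge n^2$. As $\mathcal C$ itself is not used, every label has entries of both signs. Nodes labelled from repeated cosets are *heavy*; there are $\tilde O(\sqrt n)$ of them.

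Two nodes of a block with the same label are *twins*. All twins are heavy. We also partition each block into pairs of *mates*, which have opposite labels.

Let $\chi_{ji}\in\mathbb R^V$ be equal to the $i$th entry of the label on $V_j$ and to zero elsewhere. These $md$ vectors are orthogonal and have squared norm $s$. Let $U$ be their span and $P$ the orthogonal projection onto $U$. For $p=\sum\gamma_{ji}\chi_{ji}$ put $\tau_j(p)=\sum_i\gamma_{ji}$, and define on $U$
$$\phi_1=6r\tau_0+\sum_{j=1}^{8r}\tau_j,\qquad \phi_2=6r\tau_0+\sum_{j=1}^{8r}\tau_{8r+j},\qquad \Delta=(\tau_j-\tau_{8r+j})_{j=1}^{8r}.$$
There are integral vectors $\psi_1,\psi_2\in U$ with $\psi_i^Tp=s\phi_i(p)$ for all $p\in U$, and $\|\psi_i\|_\infty\le6rd$.

*Keys.* Give each node a *key* $T_v\subseteq\{1,\dots,8r\}$ of size $2r$, such that mates have the same key and
$$|T_u\cap T_v|\le r/2+\sqrt{rd}\quad\text{for distinct $u,v$ that are not mates.}\tag{3.2}$$
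To do so, split $\{1,\dots,8r\}$ into quadruples and let each pair of mates draw one random element from each. A given instance of (3.2) fails with probability at most $e^{-d}\le n^{-2}$, so suitable keys exist.

Let $\kappa_v\in\mathbb Z^{8r}$ have entries $3$ on $T_v$ and $-1$ elsewhere. Then $\|\kappa_v\|^2=24r$, and for distinct keys
$$\kappa_u^T\kappa_v=16|T_u\cap T_v|-8r\le16\sqrt{rd}.$$
This completes the frame.

In this section and the next, $M$ is an integer with
$$\sqrt n\le M\le n/d^{20},\tag{3.3}$$
and $L=8rM+1$. Define linear maps $H,\Theta:U\to\mathbb R^V$ by
$$(Hp)_v=M\kappa_v^T\Delta(p)+\tau_*(p),\qquad \Theta p=-Lp+Hp+\phi_1(p)\psi_1+\phi_2(p)\psi_2 .$$
Mates have equal entries in $Hp$ and opposite entries in every vector of $U$. Hence $Hp\in U^\perp$, and
$$\bar p^{\,T}\Theta p=-L\,\bar p^{\,T}p+s\phi_1(\bar p)\phi_1(p)+s\phi_2(\bar p)\phi_2(p)\qquad(p,\bar p\in U).\tag{3.4}$$

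The *states* of block $V_j$ are the vectors $\pm\chi_{ji}$. A sign vector is *pure* if it agrees with a state on every block. The next lemma is a weak form of a theorem of Friedgut, Kalai and Naor (2002), adapted to our blocks.

**LEMMA 3.5.** *Every sign vector $z$ differs from some pure vector in at most $2d\|z-Pz\|^2$ entries.*

PROOF. We work on one block and omit its index. Write $p=Pz=\sum\gamma_i\chi_i$ and $\varepsilon=\|z-p\|^2/s=1-\sum\gamma_i^2$. Since $|p_v|\le\sqrt d$, we have $|p_v^2-1|\le2\sqrt d\,|p_v-z_v|$. Square this and average over the block. Products of one to four distinct label entries have mean zero, so
$$\varepsilon^2+4\sum_{i<l}\gamma_i^2\gamma_l^2\le4d\varepsilon .$$
It follows that
$$\max_i|\gamma_i|\ge\sum_i\gamma_i^4\ge(1-\varepsilon)^2-2d\varepsilon\ge1-(2d+2)\varepsilon.$$
For a maximizing $i$, one of $\pm\chi_i$ differs from $z$ in $s(1-|\gamma_i|)/2\le(d+1)\varepsilon s$ entries. Now sum over the blocks. ∎

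**THEOREM 3.6.** *Assume (3.3). Let $G=[V,E]$ be a graph on the frame, with adjacency matrix $A$, such that*

(a) *$Ap=\Theta p$ for all $p\in U$;*

(b) *$q^TAq\ge-\frac L2\|q\|^2$ for all $q\in U^\perp$;*

(c) *no twins are adjacent, and the edges between different blocks form a connected spanning subgraph.*

*Then $G$ is facet-inducing, and $\operatorname{mc}(G)=|E|/2+L|V|/4$.*

PROOF. For a pure vector $y$, every $\tau_j(y)$ is $\pm1$. Define subsets of $\{1,\dots,8r\}$ by
$$\alpha=\{j:\tau_j(y)=1\},\qquad\beta=\{j:\tau_{8r+j}(y)=1\}.$$
Call $y$ *admissible* if $\tau_0(y)=1$ and $\phi_1(y)=\phi_2(y)=0$. Given $\tau_0(y)=1$, the last two equations say that $|\alpha|=|\beta|=r$. By (3.4), admissible vectors satisfy $y^TAy=-L|V|$.

*Step 1. If a sign vector $z$ satisfies $z^TAz\le-L|V|$, then $z$ or $-z$ differs from an admissible vector in at most $d^5$ entries.*

Put $p=Pz$, $q=z-p$ and $\Phi=\phi_1(p)^2+\phi_2(p)^2$. Let $y$ be given by Lemma 3.5, and let $S$ be the set where $y$ and $z$ differ. By (a) and (3.4),
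$$z^TAz=-L\|p\|^2+s\Phi+2q^THp+q^TAq .$$
Here $\|p\|^2=|V|-\|q\|^2$ and $q^THp=(z-y)^THp$. Using (b) and Lemma 3.5, we get
$$\frac{L}{4d}|S|+s\Phi\le4\sum_{v\in S}|(Hp)_v|.\tag{3.7}$$

We have $|\tau_j(p)|\le\sqrt d$ for all $j$. Thus $\|\Delta(p)\|^2\le32rd$, and Cauchy–Schwarz gives $|(Hp)_v|\le4\sqrt d\,L$ for all $v$.

Call $v$ *exceptional* if $|\kappa_v^T\Delta(p)|>r/(8d)$. Suppose $t$ distinct keys are exceptional with the same sign of this inner product. Applying Cauchy–Schwarz to the sum of their vectors $\kappa_v$ gives
$$\Big(\frac{tr}{8d}\Big)^2\le32rd\,\big(24rt+16t^2\sqrt{rd}\big),$$
that is, $1\le2048d^3(24/t+16\sqrt{d/r})$. Since $r=d^8$, this implies $t=O(d^3)$. So there are $O(d^3)$ exceptional nodes.

Every other node satisfies $|(Hp)_v|\le L/(64d)+\sqrt d\le L/(32d)$. Hence (3.7) yields
$$\frac L{8d}|S|+s\Phi=O(d^{7/2}L).$$
Consequently $|S|\le d^5$, and $\Phi=O(d^{39/2}M/n)=o(1)$ by (3.3). Moreover,
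$$\phi_i(p)-\phi_i(y)=\psi_i^T(z-y)/s=\tilde O(1/n).$$
The integers $\phi_i(y)$ therefore vanish, and one of $\pm y$ is admissible.

*Step 2. Every admissible vector is optimal.*

Let $y$ be admissible and put $\sigma_v=-y_v(Ay)_v$. Condition (a) gives
$$\sigma_v=8M\Big(r-y_v\big(|T_v\cap\alpha|-|T_v\cap\beta|\big)\Big)+1-y_v\tau_*(y).\tag{3.8}$$
Call $v$ *selected* if the factor multiplying $8M$ vanishes. For $y_v=1$ this means $\alpha\subseteq T_v$ and $\beta\cap T_v=\emptyset$. For $y_v=-1$ the roles of $\alpha$ and $\beta$ are exchanged.

A selected node has $\sigma_v\in\{0,2\}$, and every other node has $\sigma_v\ge8M$. By (3.2), at most one key contains a given $r$-set. Since mates have opposite signs in $y$, at most one node of each sign is selected. If two nodes $u,v$ are selected, then $\sigma_u+\sigma_v=2$.

Let $z$ arise from $y$ by reversing a set $S$ with $|S|\le d^5$. Then
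$$z^TAz-y^TAy=4\sum_{v\in S}\sigma_v+8\sum_{uv\in E,\ u,v\in S}y_uy_v .$$
If $S$ contains an unselected node, this is at least $32M-4d^{10}>0$. If $S$ consists of two selected nodes, it is at least $8-8=0$. In the remaining cases it is clearly nonnegative. Together with Step 1, this shows that the minimum of $z^TAz$ is $-L|V|$. The formula for $\operatorname{mc}(G)$ follows as well.

*Step 3. The hypotheses of Lemma 2.2 hold.*

Call the states $\chi_{0i}$, $\chi_{*i}$ and $-\chi_{ji}$, $1\le j\le16r$, *standard*. Since labels have entries of both signs, any node can be given either sign by a standard state of its block.

A *test* for an ordered pair $(u,v)$ is an admissible vector $y$ such that

- $y_u=1$, $y_v=-1$, and both nodes are selected;
- the states of $V_*$ and of the blocks of $u$ and $v$ are standard.

If $u,v$ are not mates, then any choice of standard states on these blocks with $y_u=1$ and $y_v=-1$ extends to a test. Indeed, $T_u\setminus T_v$ and $T_v\setminus T_u$ have at least $r+2$ elements. We can therefore choose $r$-sets $\alpha\subseteq T_u\setminus T_v$ and $\beta\subseteq T_v\setminus T_u$ that avoid the indices corresponding to the blocks of $u$ and $v$, and set the remaining blocks accordingly.

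In a test, (3.8) gives $\sigma_u=0$ and $\sigma_v=2$. Taking $v$ in another block, we see that every node $u$ is balanced in some optimal vector.

Now let $b$ satisfy (2.3), let $uv\in E$, and let $y$ be a test for $(u,v)$. Then $(Ay)_v=2$, so reversing $u$ produces an optimal vector in which $v$ is balanced. Hence
$$(By)_v=2b_{uv}.\tag{3.9}$$

Fix $v$ and choose $j\in\{1,2\}$ with $v\notin V_j$. By (a), $(A\chi_{j1})_v=M(\kappa_v)_j+(\psi_1)_v\ne0$. So $v$ has a neighbour $u'\in V_j$. Put $\rho_v=b_{u'v}$. We claim that
$$b_{uv}=\rho_v\quad\text{whenever $uv\in E$ and $(u,v)$ has a test.}\tag{3.10}$$

Let $y$ be such a test. Choose a test $y'$ for $(u',v)$ that agrees with $y$ on $V_*$ and on the block of $v$. In both vectors replace the state of $V_*$ by the same state $-\chi_{*i}$. If $v\in V_*$, choose $i$ so that $v$ keeps the sign $-1$. The two new vectors are admissible, and $v$ is balanced in both by (3.8). Their difference is $y-y'$, so (2.3) gives $(By)_v=(By')_v$. Now (3.9) proves (3.10).

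An edge $uv$ between different blocks has tests in both directions, so $\rho_u=b_{uv}=\rho_v$. By (c), all $\rho_v$ have a common value $\rho$.

The ends of an edge inside a block have different labels, again by (c). Unless they are mates, the edge has a test in at least one direction, and its coefficient is $\rho$.

Finally, let $u,v$ be adjacent mates, and let $v$ be balanced in an optimal vector $z$. All other edges at $v$ have coefficient $\rho$, so
$$0=((B-\rho A)z)_v=(b_{uv}-\rho)z_u.$$
Thus $b$ is constant, and Lemma 2.2 applies. ∎

## 4. Correction and rounding of adjacency matrices

Condition (a) of Theorem 3.6 consists of only $\tilde O(n)$ linear equations, but they must hold exactly. We show how to remove small errors, how to solve the equations fractionally, and how to round a fractional solution with small errors.

The vectors $f_1,\dots,f_d$ form a basis of $\mathbb R^d$ in which every sign vector $\xi$ has integral coordinates. Indeed, put $\zeta_l=\xi_l(f_d)_l$. The coordinate of $f_l$ is $(\zeta_d-\zeta_l)/2$ for $l<d$, and all $d$ coordinates sum to $\zeta_d$.

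For each block and each $l$, take the vector that records the $f_l$-coordinate of the label on that block and vanishes elsewhere. This gives an integral basis $g_1,\dots,g_k$ of $U$, where $k=md$, with
$$|g_i(v)|\le d,\qquad\sum_i|g_i(v)|\le2d-1.\tag{4.1}$$
Each $\tau_j(g_i)$ is zero or a coordinate of $\mathbf 1$ in the basis $f_1,\dots,f_d$. Hence $\Theta g_i$ is integral.

If $g_i$ belongs to block $V_j$ and to $f_l$, let $W_i^\pm$ be the set of nodes of $V_j$ with label $\pm f_l$. These $2k$ *hub classes* have $h$ nodes each, and we denote their union by $W$. The vector $g_i$ equals $\pm1$ on $W_i^\pm$ and vanishes on the rest of $W$.

As in the absorbing method, cf. Rödl, Ruciński and Szemerédi (2006), we set aside some pairs for the final correction. Put $\mu=12d$. Assign to every $v\notin W$ a set of $\mu+1$ *partners* in each hub class. By doing this cyclically we use each node of $W$ at most $\lceil(\mu+1)n/h\rceil$ times.

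A pair is *reserved* if it consists of two heavy nodes, or of a node and one of its partners. There are $\tilde O(n)$ reserved pairs. Each contains a heavy node, and each node lies in $\tilde O(\sqrt n)$ of them.

Fix a graph $D$ on $V$ that has a $(5h/8)$-regular bipartite graph between any two hub classes, and no other edges. The *defects* of a graph on $V$ with adjacency matrix $A$ are the integers
$$e_{vi}=(\Theta g_i-Ag_i)_v .$$

**LEMMA 4.2 (Exact Correction).** *Suppose a graph on $V$ agrees with $D$ on the reserved pairs, and its defects have absolute value at most $\mu$. By changing only reserved pairs one can obtain a graph satisfying (a) and (c) of Theorem 3.6.*

PROOF. We proceed in three stages. The symbols $e_{vi}$ always refer to the current graph.

First, for each $v\notin W$ and each $i$, join $v$ to $1+\max(e_{vi},0)$ of its partners in $W_i^+$ and to $1+\max(-e_{vi},0)$ of its partners in $W_i^-$. All defects outside $W$ now vanish. By (4.1), those in $W$ have absolute value at most
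$$\nu:=\mu+d\lceil(\mu+1)n/h\rceil\le2\sqrt n\le h/64 .$$
Also, each node of $W$ has at most $\nu$ neighbours outside $W$.

Whenever the defects vanish outside $W$, we have
$$\sum_{w\in W_i^+}e_{wj}-\sum_{w\in W_i^-}e_{wj}=g_i^T\Theta g_j-g_i^TAg_j.\tag{4.3}$$
By (3.4), the right-hand side is symmetric in $i$ and $j$. It is even for $i=j$, since $s$, $g_i^TAg_i$ and $\|g_i\|^2$ are even, the last because of the mates.

In the second stage we treat each $i$ in turn. The sum of the $e_{wi}$ over $W_i^+\cup W_i^-$ is even, so it can be written as $2(t_1+\dots+t_h)$ with integers $|t_l|\le\nu$. Consider the $l$th pair of mates in $W_i^+\cup W_i^-$. Let $f$ be the label of $W_i^+$ if $t_l\ge0$, and the label of $W_i^-$ otherwise. For each of $f',f'',f'''$, choose $|t_l|$ nodes of the same block that have this label and are adjacent to neither mate. This is possible since $h\ge3\nu$. Join the chosen nodes to both mates.

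The defects of the chosen nodes do not change, because mates have opposite labels. By (3.1), the defect $e_{wi}$ of each mate $w$ decreases by $t_l$, and its other defects do not change. After this stage all defects have absolute value at most $2\nu$, and
$$\sum_{w\in W_i^+\cup W_i^-}e_{wi}=0\qquad(1\le i\le k).\tag{4.4}$$

In the third stage we replace the regular bipartite graphs of $D$. Any two integer sequences $(p_u)$, $(q_v)$ of length $h$, with terms in $[9h/16,11h/16]$ and with the same sum $\Sigma$, are the degree sequences of a bipartite graph. To see this, note that the numbers $p_uq_v/\Sigma$ lie in $[0,1]$ and have the required row and column sums, and apply the integrality of network flows. We may therefore change the degrees between two hub classes by any integers of absolute value at most $4\nu\le h/16$, provided the totals on the two sides agree.

Between $W_i^+$ and $W_i^-$, change the degree of $w\in W_i^\pm$ by $\mp e_{wi}$. The totals agree by (4.4), and these defects disappear.

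For $i<j$, put $a^\pm=\sum_{w\in W_i^\pm}e_{wj}$ and $b^\pm=\sum_{w\in W_j^\pm}e_{wi}$. By (4.3), $a^+-a^-=b^+-b^-$. Define
$$N^{--}=0,\qquad N^{-+}=a^-,\qquad N^{+-}=b^-,\qquad N^{++}=a^++b^-=a^-+b^+ .$$
For each sign $\epsilon$, split $N^{\epsilon-}$ as evenly as possible into integers $\delta_w$, $w\in W_i^\epsilon$. Then $|\delta_w|\le2\nu$. Change the degree of $w$ into $W_j^-$ by $\delta_w$, and its degree into $W_j^+$ by $\delta_w+e_{wj}$. Treat $W_j^\epsilon$ symmetrically, starting from $N^{-\epsilon}$. Between $W_i^\epsilon$ and $W_j^{\epsilon'}$ the changes total $N^{\epsilon\epsilon'}$ on both sides, so they can be realized. All defects now vanish, which is (a).

Pairs of twins are reserved, are not edges of $D$, and have never been joined. The bipartite graph between two hub classes has minimum degree greater than $h/2$, so it is connected. Every node outside $W$ has a neighbour in every hub class. This proves (c). ∎

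**LEMMA 4.5 (Fractional Solution).** *Let $A_1$ be a symmetric matrix on $V$ with entries in $[0,1]$, with no eigenvalue below $-M$, and with $\|A_1\chi_{ji}\|_\infty\le M$ for all $j,i$. Let a symmetric set of fixed positions be given, at most $M$ in each row. Put $\eta=d^{19}M/n$. Then there is a symmetric matrix $F$ with entries in $[0,1]$ that agrees with $A_1$ in the fixed positions and satisfies*
$$|F-A_1|_{\max}\le2\eta,\qquad Fp=\Theta p\ \ (p\in U),\qquad q^TFq\ge-2M\|q\|^2\ \ (q\in U^\perp).$$

PROOF. By (3.3), $\eta\le1/d$. Let $A_2$ arise from $A_1$ by replacing each entry $a$ outside the fixed positions by $(1-2\eta)a+\eta$. Then
$$A_2=(1-2\eta)A_1+\eta J+Z,$$
where $Z$ is supported on the fixed positions and $|Z|_{\max}\le\eta$. So $A_2$ has no eigenvalue below $-(1+\eta)M$. Since $J\chi_{ji}=0$, we also have $\|A_2\chi_{ji}\|_\infty\le2M$.

The symmetric matrix
$$C=-LP+HP+(HP)^T+(\psi_1\psi_1^T+\psi_2\psi_2^T)/s$$
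agrees with $\Theta$ on $U$, because $PHP=0$. In particular $\|C\chi_{ji}\|_\infty=O(d^8M)$.

For symmetric $Y$ put $\Pi(Y)=PY+YP-PYP$. Then $\Pi(Y)P=YP$, and the quadratic form of $\Pi(Y)$ vanishes on $U^\perp$. We have $YP=s^{-1}\sum(Y\chi_{ji})\chi_{ji}^T$, and the absolute row sums of $P$ are at most $d$. Therefore
$$|\Pi(Y)|_{\max}\le\frac{d(d+2)}s\max_{j,i}\|Y\chi_{ji}\|_\infty=O(d^{10}/n)\max_{j,i}\|Y\chi_{ji}\|_\infty.\tag{4.6}$$

Let $Y^\circ$ denote the matrix that agrees with $Y$ in the fixed positions and vanishes elsewhere. Define
$$Y_0=\Pi(C-A_2),\qquad Y_{l+1}=\Pi(Y_l^\circ),\qquad F=A_2+\sum_{l\ge0}(Y_l-Y_l^\circ).$$
By (4.6), $|Y_0|_{\max}=O(d^{18}M/n)\le\eta/2$ and
$$|Y_{l+1}|_{\max}\le O(d^{10}M/n)\,|Y_l|_{\max}\le\tfrac12|Y_l|_{\max}.$$
So the series converges, vanishes in the fixed positions, and has entries of absolute value at most $\eta$. This proves the assertions about the entries of $F$.

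Since $(Y_l-Y_l^\circ)P=Y_lP-Y_{l+1}P$, the sum telescopes and $FP=A_2P+Y_0P=CP$. Finally, for $q\in U^\perp$,
$$q^TFq=q^TA_2q-\sum_lq^TY_l^\circ q\ge-(1+2\eta)M\|q\|^2.\qquad∎$$

For rounding we need a lower bound on the probability of a small error. We use the theorem of Hobby and Rice (1965): for any $K$ integrable real functions on an interval, there is a function with values $\pm1$ and at most $K$ sign changes that is orthogonal to all of them.

The proof below combines this with the rounding arguments of Beck and Fiala (1981) and of Lovász, Spencer and Vesztergombi (1986). Balancing a sequence by reversing the signs in a segment is an idea of Knuth (1986). Related estimates appear in Akbas and Sra (2026).

**LEMMA 4.7 (Rounding).** *Let $N\ge2$, and let $a_1,\dots,a_N\in\mathbb R^K$ satisfy $\|a_e\|_1\le t$. Let $\omega_1,\dots,\omega_N$ be independent $0/1$ variables with means $F_1,\dots,F_N$. Then*
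$$\Pr\Big(\Big\|\sum_e(\omega_e-F_e)a_e\Big\|_\infty\le3t\Big)\ge(2N^{2K})^{-\lceil\log N\rceil}.$$

PROOF. We first recall the Beck–Fiala argument. Every $\theta\in[-1,1]^N$ can be rounded to a sign vector $\theta'$, without changing entries that are already $\pm1$, so that $\|\sum(\theta'_e-\theta_e)a_e\|_\infty\le2t$. Indeed, suppose the set $I$ of unrounded entries is nonempty. Fewer than $|I|$ coordinates $j$ satisfy $\sum_{e\in I}|(a_e)_j|>t$. Move the entries in $I$, keeping these coordinates of $\sum\theta_ea_e$ constant, until another entry reaches $\pm1$, and repeat. A coordinate starts to change only when its sum over $I$ is at most $t$, so it changes by at most $2t$.

Call a sign vector $\epsilon$ *good* if $\|\sum\epsilon_ea_e\|_\infty\le2t$. Given any sign vector $\epsilon$, apply the Hobby–Rice theorem to the coordinates of the step function equal to $\epsilon_ea_e$ on $[e-1,e)$. Let $\theta_e$ be the mean of the resulting function on $[e-1,e)$. Then $\sum\theta_e\epsilon_ea_e=0$. Rounding $\theta$ with respect to the vectors $\epsilon_ea_e$ gives $\theta'$ such that $(\theta'_e\epsilon_e)_e$ is good.

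Only unit intervals with a sign change in their interior are affected by the rounding, and each contributes at most two sign changes afterwards. So $\theta'$ has at most $2K$ sign changes, and it belongs to a fixed set of at most $2N^{2K}$ sequences. It follows that a uniformly random sign vector is good with probability at least $(2N^{2K})^{-1}$. The same holds if some of the $a_e$ are replaced by zero.

Now put $u=\lceil\log N\rceil$ and generate $\omega$ in rounds. First round each $F_e$ independently to an adjacent multiple of $2^{-u}$, preserving its mean. This causes an error of at most $Nt2^{-u}\le t$. Then, for $i=u,\dots,1$, add $\pm2^{-i}$ with independent uniform signs to each entry that is an odd multiple of $2^{-i}$. The final entries are independent, lie in $\{0,1\}$, and have means $F_e$.

Conditionally on the past, round $i$ causes an error of at most $2t\,2^{-i}$ with probability at least $(2N^{2K})^{-1}$. If this happens in every round, the total error is at most $3t$. ∎

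## 5. Facets near a given graph

We now combine the three lemmas. Fractional input is allowed, since we need it for counting.

**THEOREM 5.1.** *There is an absolute constant $c_0$ with the following property for large $n$. Let $\sqrt n\le\lambda\le n/\log^{c_0}n$. Let $A_0$ be a symmetric $n\times n$ matrix with zero diagonal, entries in $[0,1]$, and no eigenvalue below $-\lambda$. Let $X$ be a set of at most $\lambda$ indices whose principal submatrix has only entries $0$ and $1$.*

*Then there are a set $V\supseteq X$ of $n-\tilde O(1)$ indices and a set $R$ of $\tilde O(n)$ pairs of $V$ as follows. Call a pair of $V$ open if it is neither in $R$ nor contained in $X$. There are independent $0/1$ variables $\omega_e$, indexed by the open pairs and with means $F_e=(A_0)_e+\tilde O(\lambda/n)$, such that with probability at least $\exp(-\tilde O(n))$ both of the following hold:*

(i) *some connected facet-inducing graph on $V$ agrees with $\omega$ on the open pairs and with $A_0$ inside $X$;*

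(ii) *$\sum_e|\omega_e-(A_0)_e|$ exceeds its expectation by at most $O(\log n)$.*

PROOF. The finitely many estimates $\tilde O(\sqrt n)$ and $\tilde O(\lambda)$ below do not depend on $M$. We put $M=\lceil\lambda\log^{c_1}n\rceil$, with an absolute constant $c_1$ so large that $M$ exceeds all of them. We then choose $c_0$ so that (3.3) holds.

Discard $n-ms$ indices outside $X$, and let $V$ be the remaining set. Restricting $A_0$ to $V$ preserves the eigenvalue bound. Identify $V$ with the frame so that $X$ contains no heavy node.

Next, interchange the two indices in each pair of mates independently with probability $1/2$. An entry of $A_0\chi_{ji}$ is then a sum of at most $n/2$ independent terms of mean zero in $[-1,1]$. Its absolute value exceeds $\sqrt{nd}$ with probability at most $2e^{-d}\le2n^{-2}$. There are only $\tilde O(n)$ such entries, so we can fix an identification for which all $\|A_0\chi_{ji}\|_\infty\le\sqrt{nd}$.

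Let $R$ be the set of reserved pairs. None of them is contained in $X$. Let $A_1$ arise from $A_0$ by copying the entries of $D$ on $R$. This changes $\tilde O(\sqrt n)$ entries in each row. So $A_1$ has no eigenvalue below $-\tilde O(\lambda)$, and $\|A_1\chi_{ji}\|_\infty=\tilde O(\sqrt n)$.

Declare the diagonal, the reserved pairs and the pairs inside $X$ fixed. There are $\tilde O(\lambda)$ fixed positions in each row. Let $F$ be given by Lemma 4.5. On open pairs it differs from $A_0$ by at most $2\eta=\tilde O(\lambda/n)$. Draw the $\omega_e$ independently with means $F_e$. Let $A_\omega$ be the adjacency matrix that agrees with $\omega$ on open pairs and with $F$ in the fixed positions.

For an open pair $uv$, define a vector $a_{uv}$ with $K=k|V|+1=\tilde O(n)$ coordinates. It has entry $g_i(v)$ in position $(u,i)$ and entry $g_i(u)$ in position $(v,i)$, for each $i$. Its last entry is $1-2(A_0)_{uv}$, and all its other entries vanish. By (4.1), $\|a_{uv}\|_1\le4d$. Lemma 4.7 shows that
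$$\Big\|\sum_e(\omega_e-F_e)a_e\Big\|_\infty\le12d=\mu$$
with probability at least $e^{-\Lambda}$, where $\Lambda=\tilde O(n)$ depends only on $n$.

Since $Fg_i=\Theta g_i$, this event implies that all defects of $A_\omega$ have absolute value at most $\mu$. It also implies (ii), because $|\omega-a|=a+(1-2a)\omega$ for $\omega\in\{0,1\}$ and $a\in[0,1]$.

For a unit vector $q$, Hoeffding's inequality gives $\Pr(|q^T(A_\omega-F)q|>t)\le2e^{-t^2}$. The unit sphere has a $\frac14$-net of at most $9^n$ points, and the norm of a symmetric matrix is at most twice the largest absolute value of its quadratic form on this net. Hence
$$\Pr(\|A_\omega-F\|>2t)\le2\cdot9^ne^{-t^2}.\tag{5.2}$$
Take $t^2=\Lambda+4n$. With probability at least $e^{-\Lambda}/2$, the event above holds and also $\|A_\omega-F\|\le2t=\tilde O(\sqrt n)$.

For such an outcome, Lemma 4.2 gives a graph that satisfies (a) and (c) of Theorem 3.6. Its adjacency matrix $A$ differs from $A_\omega$ only on reserved pairs, so $\|A-A_\omega\|=\tilde O(\sqrt n)$. By the choice of $M$, every $q\in U^\perp$ satisfies
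$$q^TAq\ge-(2M+M+M)\|q\|^2\ge-\tfrac L2\|q\|^2 .$$
This is condition (b), and Theorem 3.6 proves (i). ∎

In the next three theorems $c$ is a sufficiently large absolute constant.

**THEOREM 5.3 (Distance).** *Let $G_0$ be a graph of large order $n$ with no eigenvalue below $-\lambda$, where $\lambda\ge\sqrt n$. Then $G_0$ can be made facet-inducing by adding and deleting at most $\lambda n\log^cn$ edges.*

PROOF. If $\lambda>n/\log^{c_0}n$, we can afford to replace the whole edge set by a triangle.

Otherwise apply Theorem 5.1 to the adjacency matrix $A_0$ of $G_0$, with $X=\emptyset$. As $A_0$ has entries $0$ and $1$, the expectation in (ii) is $\sum_e|F_e-(A_0)_e|=\tilde O(\lambda n)$. Take an outcome satisfying (i) and (ii), and leave the discarded nodes isolated. The pairs in $R$ and the pairs meeting discarded nodes account for $\tilde O(n)$ further changes. ∎

**THEOREM 5.4 (Number).** *For large $n$, the number of facets of $P_B(K_n)$ defined by rank inequalities lies between $2^{\binom n2-n\log^cn}$ and $2^{\binom n2}$.*

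PROOF. Each edge set has one rank inequality, which gives the upper bound. Since $P_B(K_n)$ is full-dimensional, distinct facet-inducing edge sets give distinct facets.

Apply Theorem 5.1 with $\lambda=\sqrt n$, $X=\emptyset$, and all off-diagonal entries of $A_0$ equal to $1/2$. The least eigenvalue of $A_0$ is $-1/2$. There are $N=\binom n2-\tilde O(n)$ open pairs, and $(2F_e-1)^2=\tilde O(1/n)$ for each of them. Let $\mathcal G\subseteq\{0,1\}^N$ be the set of outcomes satisfying (i). By Cauchy–Schwarz,
$$\Pr(\mathcal G)^2\le|\mathcal G|\sum_\omega\Pr(\omega)^2=|\mathcal G|\,2^{-N}\prod_e\big(1+(2F_e-1)^2\big)\le|\mathcal G|\,2^{-N}e^{\tilde O(n)} .$$
Since $\Pr(\mathcal G)\ge e^{-\tilde O(n)}$, we obtain $|\mathcal G|\ge2^{\binom n2-\tilde O(n)}$. Distinct outcomes give distinct edge sets. ∎

**THEOREM 5.5 (Induced Subgraphs).** *Every graph of large order $t$ is an induced subgraph of a connected facet-inducing graph of order at most $t\log^ct$.*

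PROOF. Let $X$ be the node set of the given graph. Add isolated nodes to reach order $n=\lceil t\log^{c_0+1}t\rceil$. No eigenvalue is below $-t$, and $\sqrt n\le t\le n/\log^{c_0}n$ for large $t$. Apply Theorem 5.1 with $\lambda=t$. ∎

## 6. Examples and final remarks

The estimate (5.2), applied with all edge probabilities equal to $1/2$, shows that almost all graphs of order $n$ have least eigenvalue at least $-O(\sqrt n)$. By Theorem 5.3, almost all graphs are therefore within $\tilde O(n^{3/2})$ edge changes of a facet-inducing graph. The same holds for Paley graphs, whose least eigenvalue is $-(1+\sqrt n)/2$.

The following example shows that the dependence on $\lambda$ in Theorem 5.3 is correct up to the polylogarithmic factor.

**PROPOSITION 6.1.** *Let $\lambda$ be an integer with $2\le\lambda\le n/2$. Let $G_0$ have order $n$ and consist of $\lfloor n/(2\lambda)\rfloor$ disjoint copies of $K_{\lambda,\lambda}$ and isolated nodes, so that its least eigenvalue is $-\lambda$. Every facet-inducing graph $G$ on the same nodes differs from $G_0$ in at least $\lambda n/800$ pairs.*

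PROOF. There are at least $n/(4\lambda)$ copies, and a pair meets at most two of them. So it suffices to show that each copy meets at least $\lambda^2/100$ changed pairs. Suppose that a copy with sides $X,Y$ meets fewer.

Let $z$ be optimal for $G$, and let $a,b$ be its means on $X,Y$. It leaves $\lambda^2(1+ab)/2$ of the original edges of the copy uncut. Resetting $z$ to $1$ on $X$ and $-1$ on $Y$ cannot increase the cut in $G$, so this number is at most $\lambda^2/100$. Thus $ab\le-0.98$. Replacing $z$ by $-z$ if necessary, we have $a\ge0.98$ and $b\le-0.98$.

Call a node of the copy *ordinary* if it lies in fewer than $\lambda/2$ changed pairs. At most $0.04\lambda$ nodes of the copy are not ordinary. An ordinary $v\in X$ satisfies $(Az)_v\le-0.98\lambda+\lambda/2<0$, so $z_v=1$ by optimality. Likewise, ordinary nodes of $Y$ have sign $-1$.

Hence at least $(0.96\lambda)^2-\lambda^2/100>2$ edges of $G$ belong to every maximum cut. The face of $P_B(G)$ defined by (2.1) then satisfies two independent equations $x_e=1$, and it is not a facet. ∎

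These results do not give the exact characterization of rank facets that Barahona, Grötschel and Mahjoub asked for. Theorem 5.5 does show that no such characterization can exclude any graph as an induced subgraph. We have not tried to minimize $c$, and the construction requires very large $n$.

Three quantitative questions remain open:

- Is the proportion of facet-inducing graphs of order $n$ at most $2^{-\Omega(n)}$? This would nearly match the second-order term in Theorem 5.4.
- Does a random graph require $n^{3/2-o(1)}$ edge changes to become facet-inducing?
- Can the order in Theorem 5.5 be reduced to $O(t)$?
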